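# A short proof of superlinear convergence of the secant method for semismooth equations in one variable

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of a theorem of Potra, Qi and Sun. If a function of one variable is semismooth at a zero, with nonzero lateral derivatives of the same sign, then the secant method converges locally and 3-step Q-superlinearly. For lateral derivatives of opposite signs, and starting points on one side of the zero, two steps suffice. The published theorems also assert 3-step and 2-step Q-quadratic convergence under strong semismoothness. We show that these two assertions are false and replace them by sharp estimates. The R-orders $\sqrt[3]{2}$ and $\sqrt2$ that were deduced from them remain valid.

## 1. Introduction

The secant method solves a scalar equation $F(x)=0$ with one new function value per step and no derivatives. Near a simple zero of a $C^2$ function its order is at least $(1+\sqrt5)/2$ (cf. [5, 8]). Potra, Qi and Sun [6] discovered that superlinear convergence survives, in a multi-step form, when $F$ is only semismooth at the zero $x^*$.

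Let $d^-$ and $d^+$ be the left and right derivatives of $F$ at $x^*$, assumed nonzero. For iterates $x^k$, put

$$
e_k=|x^k-x^*|,\qquad m=\min\{|d^-|,|d^+|\},\qquad \alpha=\frac{|d^+-d^-|}{m}.
$$

The main result of their paper [6, Theorem 3.2] makes three assertions when $d^-d^+>0$ and the method is started near $x^*$.

- **(A)** The iterates are well defined, stay near $x^*$ and converge to it, with $e_{k+3}=o(e_k)$.
- **(B)** If $\alpha<1$, the convergence is Q-linear, with $\limsup e_{k+1}/e_k\le\alpha$.
- **(C)** If $F$ is strongly semismooth at $x^*$, then $e_{k+3}=O(e_k^2)$.

A companion result [6, Theorem 3.3] asserts (A) and (C) with two steps instead of three when $d^-d^+<0$. Li, Sun and Yuan [2, Proposition 5.1] give a version of the main result for $\gamma$-order semismooth functions. Ma, Ma and Sun [3, Proposition 6] apply it to a level set method, referring to [6] and [2] for the proof. We know of no argument essentially different from the one in [6]. That argument separates three positions of $x^{k-1},x^k$ relative to $x^*$, and in the last of them follows every possible sign of the next two errors.

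In section three we prove (A) and (B) in full without this branching. Normalize so that $0<d^-\le d^+$. A single signed inequality shows that *every step either reduces the error by a small factor or ends to the left of $x^*$*. If two consecutive steps end to the left, the third uses two points on the same side, and so it reduces the error by a small factor. This is the whole argument.

Several ingredients come from [6]: the integral representation of divided differences, the classical error identity (3.2), and the observation that a step based on points on both sides of $x^*$ tends to land on the side with the smaller slope. The simplification is to express this observation as one inequality valid at every step. We also include the companion theorem, for which we follow the idea of [6] with explicit constants. No lemma of [6] is assumed.

We do not prove (C), because it is false. Its justification in [6] is a one-sentence reference to the proof of (A). In section four we give counterexamples to (C) and to its two-step analogue, using the starting rule of [6]. The correct estimate for $d^-d^+>0$ is $e_{k+3}=O(e_ke_{k-1})$. We also show that the estimate in (C) holds for at least two of any three consecutive indices, and we recover the R-orders stated in [6].

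## 2. Divided differences of semismooth functions

Let $F:\Re\to\Re$ be Lipschitz near $x^*$. The generalized Jacobian $\partial F(x)$ of Clarke [1] is the convex hull of all limits of $F'(y_j)$, where $y_j\to x$ and $F$ is differentiable at each $y_j$. In particular $F'(x)\in\partial F(x)$ whenever $F'(x)$ exists. Following [4, 7], $F$ is *semismooth* at $x^*$ if

$$
\lim_{\substack{V\in\partial F(x^*+th')\\ h'\to h,\ t\downarrow0}}Vh'
\tag{2.1}
$$

exists for every $h$. It is *strongly semismooth* at $x^*$ if, in addition, $Vh-F'(x^*;h)=O(h^2)$ for $V\in\partial F(x^*+h)$ and $h\to0$. We write

$$
\delta F(x,y)=\frac{F(x)-F(y)}{x-y},\qquad
d(x)=\begin{cases}d^-&\text{if }x<x^*,\\ d^+&\text{if }x>x^*.\end{cases}
$$

The only fact from analysis that we need is that a Lipschitz function on an interval is differentiable almost everywhere and is the integral of its derivative.

**Lemma 2.1** *Let $F$ be semismooth at $x^*$. Then $d^-$ and $d^+$ exist, and there is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that for small $r$ and distinct $x,y\in[x^*-r,x^*+r]$,*

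$$
|\delta F(x,y)-\lambda d^+-(1-\lambda)d^-|\le\omega(r).
\tag{2.2}
$$

*Here $\lambda\in[0,1]$ is the proportion of the segment between $x$ and $y$ that lies to the right of $x^*$. If $F$ is strongly semismooth at $x^*$, then $\omega(r)=O(r)$.*

*Proof.* Taking $h'=h=\pm1$ in (2.1) shows that $F'$ has one-sided limits at $x^*$ along points of differentiability. Since $\delta F(x,y)$ is the mean of $F'$ between $x$ and $y$, these limits are $d^\pm$. Let $\omega(r)$ be the supremum of $|F'(t)-d(t)|$ over the points of differentiability with $0<|t-x^*|\le r$. Then $\omega(r)\to0$, and strong semismoothness gives $\omega(r)=O(r)$. Averaging $F'-d$ between $x$ and $y$ yields (2.2). □

## 3. Convergence of the secant method

**Algorithm 3.1** *(Secant method)*

*Step 1. Choose distinct points $x^{-1},x^0$ and put $k:=0$.*

*Step 2. If $F(x^k)=0$, stop. Otherwise put $x^{k+1}=x^k-F(x^k)/\delta F(x^k,x^{k-1})$.*

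*Step 3. Increase $k$ by one and return to Step 2.*

In [6] only $x^0$ is free, and for a fixed $\varepsilon>0$

$$
x^{-1}=x^0+\varepsilon|F(x^0)|F(x^0).
\tag{3.1}
$$

For $x^0\ne x^*$ near $x^*$ this gives $0<|x^{-1}-x^0|=O(e_0^2)$. The two points are then distinct, near $x^*$ and on the same side of it, so both theorems below cover (3.1).

In the proofs we translate the variable so that $x^*=0$. With $s_k=\delta F(x^k,x^{k-1})$ and $g_k=\delta F(x^k,0)$ we have $F(x^k)=g_kx^k$, and hence

$$
x^{k+1}=\frac{s_k-g_k}{s_k}\,x^k .
\tag{3.2}
$$

For $r$ so small that $\omega(r)<m$, define

$$
\eta(r)=\frac{(\alpha+2)\,\omega(r)}{m-\omega(r)},
\qquad\text{so that}\qquad
\frac{\alpha m+2\omega(r)}{m-\omega(r)}=\alpha+\eta(r).
$$

Let $\omega_k$ and $\eta_k$ be the values of $\omega$ and $\eta$ at $\max\{e_k,e_{k-1}\}$. We call the passage from $x^k$ to $x^{k+1}$ *step $k$*, and we say that it is *fast* if $e_{k+1}\le\eta_ke_k$.

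**Theorem 3.2** *Let $F$ be semismooth at a zero $x^*$, with $d^-d^+>0$. There are neighborhoods $\mathcal U\subseteq\mathcal V$ of $x^*$ such that, for any distinct $x^{-1},x^0\in\mathcal U$, Algorithm 3.1 is well defined and its iterates lie in $\mathcal V$. Either it stops at $x^*$, or $x^k\to x^*$ and*

$$
e_{k+3}=o(e_k),\qquad \limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le\alpha .
$$

*If $F$ is strongly semismooth at $x^*$, then also $e_{k+3}=O(e_ke_{k-1})$.*

*Proof.* The method is invariant under changing the sign of $F$ or of $x$, so we may assume $0<d^-\le d^+$. Put $M=\alpha+1$ and fix a small $r$ with $\omega(r)<m$ and $M^2\eta(r)\le\frac12$. Let $\mathcal V=[-r,r]$ and $\mathcal U=[-r/M^2,r/M^2]$.

Suppose that $x^{k-1}$ and $x^k\ne0$ are distinct points of $\mathcal V$. By (2.2),

$$
d^--\omega_k\le s_k\le d^++\omega_k,\qquad |g_k-d(x^k)|\le\omega_k .
$$

Both $s_k$ and $g_k$ are at least $m-\omega_k>0$, so $x^{k+1}$ is defined and differs from $x^k$. Identity (3.2) gives three estimates.

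- **(a)** $e_{k+1}\le(\alpha+\eta_k)e_k\le Me_k$, because $|s_k-g_k|\le\alpha m+2\omega_k$.
- **(b)** $x^{k+1}\le\eta_ke_k$, because $s_k-g_k\le2\omega_k$ if $x^k>0$, and $s_k-g_k\ge-2\omega_k$ if $x^k<0$.
- **(c)** Step $k$ is fast if $x^kx^{k-1}>0$, because then $|s_k-g_k|\le2\omega_k$ by (2.2).

By (b), a step that is not fast ends at a negative point. By (c), the step following two such steps is fast. Thus *one of any three consecutive steps is fast*. Applying (a) to the other two we obtain, as long as the iterates used lie in $\mathcal V$,

$$
e_{k+3}\le M^2\max\{\eta_k,\eta_{k+1},\eta_{k+2}\}\,e_k\le\tfrac12e_k .
\tag{3.3}
$$

If $x^{-1},\dots,x^{n-1}\in\mathcal V$, then grouping the first $n$ steps in threes gives $e_n\le M^2\,2^{-\lfloor n/3\rfloor}e_0\le r$. By induction all iterates lie in $\mathcal V$. Unless the method stops at $0$, we get $e_k\to0$ and $\eta_k\to0$, and the two rates follow from (3.3) and (a). In the strongly semismooth case $\eta(r)=O(r)$, so by (a) the maximum in (3.3) is $O(e_{k-1})$. □

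This proves (A) and (B). We turn to lateral derivatives of opposite signs.

**Theorem 3.3** *Let $F$ be semismooth at a zero $x^*$, with $d^-d^+<0$. There are neighborhoods $\mathcal U\subseteq\mathcal V$ of $x^*$ such that, for any distinct $x^{-1},x^0\in\mathcal U$ on the same side of $x^*$, Algorithm 3.1 is well defined and its iterates lie in $\mathcal V$. Either it stops at $x^*$, or $x^k\to x^*$ and $e_{k+2}=o(e_k)$. If $F$ is strongly semismooth at $x^*$, then also $e_{k+2}=O(e_ke_{k-1})$.*

*Proof.* Put $M=2\alpha$ and fix a small $r$ with $\omega(r)+\alpha m\,\eta(r)\le m/2$, $\omega(r)<m$ and $M\eta(r)\le\frac12$. Let $\mathcal V=[-r,r]$ and $\mathcal U=[-r/M,r/M]$. Suppose that $x^{k-1}$ and $x^k$ are distinct nonzero points of $\mathcal V$. Since $g_k\ne0$, the next iterate, when defined, differs from $x^k$.

If the two points lie on the same side of $0$, then $|s_k|\ge m-\omega_k$ and $|s_k-g_k|\le2\omega_k$. So step $k$ is defined and fast.

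Suppose that they lie on opposite sides and that step $k-1$ was fast. The proportion of the segment between them lying on the side of $x^k$ is then at most $\eta(r)$, and (2.2) gives $|s_k-d(x^{k-1})|\le m/2$. Hence $|s_k|\ge m/2$, and $s_k$ and $g_k$ have opposite signs. Since $|g_k|\le(\alpha-\frac12)m$, we get $1<x^{k+1}/x^k\le M$. In particular $x^k$ and $x^{k+1}$ lie on the same side.

Step $0$ is of the first kind. By induction only these two kinds of step occur, and the second never occurs twice in a row. Therefore

$$
e_{k+2}\le M\max\{\eta_k,\eta_{k+1}\}\,e_k\le\tfrac12e_k,\qquad e_n\le M\,2^{-\lfloor n/2\rfloor}e_0\le r,
$$

and we conclude as in Theorem 3.2. □

## 4. Strongly semismooth equations

In this section $p=3$ if $d^-d^+>0$, and $p=2$ if $d^-d^+<0$. We first show that, in the estimate $e_{k+p}=O(e_ke_{k-1})$, the factor $e_{k-1}$ cannot be replaced by $e_k$, nor $O$ by $o$.

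**Proposition 4.1** *Let $(d^-,d^+)$ be $(1,2)$ or $(-1,1)$. There are a function $F$, strongly semismooth at its zero $x^*=0$ with these lateral derivatives, and points $t_n\to0$ with the following property. For every $\varepsilon>0$ and all large $n$, Algorithm 3.1 started from $x^0=t_n$ by the rule (3.1) does not stop, and*

$$
\limsup_{k\to\infty}\frac{e_{k+p}}{e_k^2}=\infty,\qquad
\limsup_{k\to\infty}\frac{e_{k+p}}{e_ke_{k-1}}>0 .
$$

*Proof.* Let $t_0=-1/10$. Put $t_{n+1}=-t_n^4$ if $p=3$, and $t_{n+1}=-t_n^3|t_n|$ if $p=2$. Choose a $C^\infty$ function $\chi$ equal to $1$ on $[\frac14,4]$ and to $0$ outside $[\frac15,5]$. Define $F(0)=0$ and, for $x\neq0$,

$$
F(x)=d(x)\Big[x-\sum_{n\ge0}\chi(x/t_n)\big(|t_n|x+(1-|t_n|)t_n^3\big)\Big].
$$

The terms of the sum have disjoint supports, none of which contains any of the points $t_j^3$. On its support the $n$th term is $O(t_n^2)=O(x^2)$, and its derivative is $O(|t_n|)=O(|x|)$. Thus $F$ is continuous at $0$ and smooth elsewhere, with $F'(x)=d(x)+O(|x|)$. So $F$ is strongly semismooth at $0$. With $I_n=\{ut_n:\frac14\le u\le4\}$ we have

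$$
F(x)=d(t_n)(1-|t_n|)(x-t_n^3)\quad\text{on }I_n,\qquad F(t_n^3)=d(t_n)\,t_n^3 .
\tag{4.1}
$$

Suppose that $x^{k-2}$ and $x^{k-1}$ are distinct points of $I_n$, with $n$ large, and write $t=t_n$. The constants in the following $O$-terms do not depend on $n$ or on these two points. Since $F$ is affine on $I_n$, we have $x^k=t^3$ exactly. By (4.1), $g_k=d(t)$ and

$$
s_k=d(t)\Big(1-|t|-\frac{t^3}{x^{k-1}-t^3}\Big)=d(t)\big(1-|t|+O(t^2)\big).
$$

Now (3.2) gives

$$
x^{k+1}=-t^3|t|\,(1+O(t)).
$$

This point lies on the other side of $0$ from $x^k$, and $e_{k+1}/e_k=O(t)$. By (2.2), $s_{k+1}=d(t)+O(t)$ and $g_{k+1}=d(-t)+O(t)$.

If $p=3$, then $t<0$ and $x^{k+1}=-t_{n+1}(1+O(t))$, while $g_{k+1}/s_{k+1}=2+O(t)$. Hence $x^{k+2}=t_{n+1}(1+O(t))$. Next, (2.2) gives $s_{k+2}=\frac32+O(t)$ and $g_{k+2}=1+O(t)$, so $x^{k+3}=t_{n+1}(\frac13+O(t))$.

If $p=2$, then $x^{k+1}=t_{n+1}(1+O(t))$ and $g_{k+1}/s_{k+1}=-1+O(t)$. Hence $x^{k+2}=t_{n+1}(2+O(t))$.

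In both cases $x^{k+p-1}$ and $x^{k+p}$ are distinct points of $I_{n+1}$. The pattern therefore repeats with $n+1$ and $k+p+1$ in place of $n$ and $k$. Moreover $e_{k+p}\ge t^4/4$, $e_k=|t|^3$ and $e_{k-1}\le4|t|$, so that

$$
\frac{e_{k+p}}{e_k^2}\ge\frac1{4t_n^2},\qquad \frac{e_{k+p}}{e_ke_{k-1}}\ge\frac1{16}.
$$

Finally, $x^0=t_n$ and $x^{-1}=t_n+O(t_n^2)$ are distinct points of $I_n$ for large $n$. So the pattern begins at $k=1$ and continues forever. □

The bad indices form a progression with difference $p+1$, which meets every residue class modulo $p$ infinitely often. Hence the subsequence $\{x^{pk}\}$ is not Q-quadratically convergent either.

In [6] the $p$-step quadratic estimate is used to obtain the R-order. The next result shows that this conclusion still holds.

**Corollary 4.2** *In Theorem 3.2 or 3.3, let $F$ be strongly semismooth at $x^*$ and suppose that the method does not stop. Then:*

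*(i) there is a constant $C$ such that $e_{k+p}\le Ce_k^2$ for at least $p-1$ of any $p$ consecutive indices $k\ge0$;*

*(ii) with $\rho=2^{1/p}$ we have $e_k=O(\theta^{\rho^k})$ for some $\theta\in(0,1)$, so the R-order is at least $2^{1/p}$.*

*Proof.* Put $P_j=e_je_{j-1}$. By the proofs in Sect. 3, $e_{j+1}\le Me_j$ for all $j\ge0$, one of any $p$ consecutive steps is fast, and $e_{j+1}=O(P_j)$ for fast steps $j\ge1$.

(i) If some step $j$ with $k<j<k+p$ is fast, then $e_{k+p}=O(P_j)=O(e_k^2)$. Otherwise step $k+p$ is fast, and the preceding sentence applies to each of the indices $k+1,\dots,k+p-1$.

(ii) Let $i<j$ be successive fast steps with $i$ large, so that $j-i\le p$ and $P_i<1$. If $j\ge i+2$, then $P_j=O(e_{i+1}^2)=O(P_i^2)$. If $j=i+1$, then $P_j=O(P_ie_i)=O(P_i^{3/2})$, because $e_i^2\le MP_i$. Since $\rho^p=2$ and $\rho<3/2$, both cases give $P_j\le KP_i^{\rho^{j-i}}$ with a constant $K\ge1$. With $c=K^{1/(\rho-1)}$ it follows that

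$$
cP_j\le(cP_i)^{\rho^{j-i}} .
$$

Iterating from a fast step with $cP_i<1$, we find $\theta\in(0,1)$ such that $cP_j\le\theta^{2\rho^j}$ for all later fast steps $j$. For each large $k$ there is such a $j$ with $k-p\le j<k$. Then $e_k=O(P_j)=O(\theta^{\rho^k})$, because $2\rho^j\ge\rho^k$. □

## 5. Final remarks

Assertions (A) and (B) follow from the single estimate (2.2) and the signed inequality (b). Assertion (C) fails because the accuracy of a secant step is governed by the larger of the two current errors. When $e_{k-1}$ is much larger than $e_k$, step $k$ may gain only a factor of order $e_{k-1}$, and the next two steps may gain only constant factors.

Proposition 4.1 also applies to the general 3-step quadratic statement repeated in [2, Proposition 5.1]. It makes no claim about the particular value functions studied in [2, 3], which have more structure. The results of [6] on the modified secant method and on composite equations do not depend on (C).
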